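# A Short Proof of the Universal Theorem on Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Amari's universal theorem states that a noiseless dichotomy machine with $d$ parameters, trained on $t$ examples by the Gibbs algorithm, has average entropic error asymptotic to $d/t$. This paper gives a short elementary proof. We draw a pool of machines from the prior and let the examples eliminate them. Two first-moment bounds on the survivors determine the coefficient $d$, and the same two bounds take us from the cumulative error to the error at a single step. No replica integral is evaluated and no limit distribution is constructed.*

**Keywords**—Learning curve, Entropic error, Information gain, Gibbs algorithm, Universal theorem.

## 1. INTRODUCTION

The error of a machine trained on $t$ noiseless examples is typically of order $1/t$. Bounds of this kind come from computational learning theory and information theory (Haussler, Kearns, & Schapire, 1994), and statistical mechanics supplies the coefficient for particular large networks (Seung, Sompolinsky, & Tishby, 1992). Other approaches use the annealed approximation (Amari, Fujita, & Shinomoto, 1992), study the geometry of the admissible parameters (Ikeda & Amari, 1996), or bound the cumulative logarithmic loss (Haussler & Opper, 1997).

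Amari (1993) discovered that, for the entropic error, the coefficient of $1/t$ is just the number of parameters. His argument, the only one we know in this generality, evaluates every moment of the volume of the admissible set by means of replicas. It then passes from the moments to a limit distribution, from the distribution to the mean logarithm, and from the mean logarithm to its increments. The last passage rests on an assumption about the remainder.

This paper replaces that chain by two union bounds and an exchange of two examples. The general tools are known. We use Frullani's integral for the logarithm, which Merhav and Sason (2020) advocate as an alternative to the replica method. We interpret it by drawing random candidates from the prior, as in guess-and-check learning (see Buzaglo et al., 2024) and in Poisson representations of information (Li & El Gamal, 2018; Li, 2023). The final step is the classical differencing argument of Tauberian theory (see Hardy, 1949). What we add is the observation that one pair of bounds on the surviving candidates controls both the size of the learning curve and its variation.

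## 2. MAIN RESULT

A machine with parameter $\mathbf w\in\mathbf R^d$ answers $1$ to a signal $\mathbf x$ if $f(\mathbf x,\mathbf w)>0$, and $-1$ otherwise, where $f$ is measurable. The teacher is a fixed machine, whose parameter we take as the origin. The examples $\mathbf x_1,\mathbf x_2,\ldots$ are independent and identically distributed.

An example *refutes* $\mathbf w$ if $\mathbf w$ and the teacher answer it differently. Let $\varepsilon(\mathbf w)$, the *error* of $\mathbf w$, be the probability of this event. Let $s_k(\mathbf w_1,\ldots,\mathbf w_k)$ be the probability that an example refutes none of $\mathbf w_1,\ldots,\mathbf w_k$.

The admissible set $A_t$ consists of the machines not refuted by the first $t$ examples. Given a prior distribution $Q$ with density $q$, put $Z_t=Q(A_t)$. The Gibbs algorithm samples from $Q$ conditioned on $A_t$, so it answers $\mathbf x_{t+1}$ correctly with probability $Z_{t+1}/Z_t$. Its entropic error is therefore

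$$e^*(t)=\log Z_t-\log Z_{t+1}.$$

We write $\langle\cdot\rangle$ for expectation and put $Y_t=t^dZ_t$.

### 2.1. Universal Theorem

*Suppose that condition* (A) *holds, together with at least one of* (B1) *and* (B2). *Then*

$$\langle e^*(t)\rangle\sim\frac dt\qquad(t\to\infty).$$

**(A)** The density $q$ is bounded, and is bounded away from zero near the origin. There are $c_1,c_2>0$ such that, wherever $q(\mathbf w)>0$,

$$c_1\min(|\mathbf w|,1)\le\varepsilon(\mathbf w)\le c_2|\mathbf w|.$$

**(B1)** The density $q$ is continuous at the origin, and $\{1-s_k(r\mathbf u_1,\ldots,r\mathbf u_k)\}/r$ converges as $r\downarrow0$, for all $k$ and all $\mathbf u_1,\ldots,\mathbf u_k$.

**(B2)** The sequence $\langle\log Y_t\rangle$ is eventually monotone.

Condition (A) is Amari's requirement that the prior be nonsingular and the error grow linearly in every direction. We have written out the uniformity that he uses when he confines his integrals to the vicinity of the teacher; Section 5 shows that it cannot simply be omitted. Condition (B1) is what he uses to expand $s_k$ to first order and to treat $q$ as locally constant. Condition (B2) is his assumption on the remainder. His proof uses both (B1) and (B2), whereas ours needs only one, either one.

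## 3. FUNDAMENTAL CONCEPTS AND A SKETCH OF PROOF

Fix $t\ge1$ and $\theta>0$. Form a *pool* by taking a Poisson number of independent draws from $Q$, with mean $\theta t^d$, independently of the examples. The number of its members in a set $S$ is Poisson with mean $\theta t^dQ(S)$. The members lying in $A_t$ are called *survivors*.

Let $T$ be the number of examples needed to refute the whole pool, with $T=0$ if the pool is empty. The event $T\le j$ says that the pool misses $A_j$, so

$$\operatorname{Prob}\{T\le j\}=\langle\exp(-\theta t^dZ_j)\rangle .$$

Frullani's formula

$$\log\frac ba=\int_0^\infty\!\!\int_a^b e^{-\theta z}\,dz\,d\theta=\int_0^\infty(e^{-\theta a}-e^{-\theta b})\,\frac{d\theta}\theta$$

now gives

$$-\langle\log Y_t\rangle=\int_0^\infty\bigl(\operatorname{Prob}\{T\le t\}-e^{-\theta}\bigr)\frac{d\theta}\theta, \tag{3.1}$$

$$\langle e^*(j)\rangle=\int_0^\infty\operatorname{Prob}\{T=j+1\}\,\frac{d\theta}\theta . \tag{3.2}$$

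Tonelli's theorem justifies averaging under the integrals: in (3.1) the inequality $Y_t\le t^d$ provides an integrable lower bound, and in (3.2) the integrand is nonnegative. Lemma 2 will show that (3.1) is finite for every $t$. Thus every $Z_j$ is positive almost surely, as (3.2) presupposes.

The plan is as follows. A machine is likely to survive only if its error is $O(1/t)$, and such machines have prior mass of order $t^{-d}$. Hence a pool with small $\theta$ has no survivor, and a pool with large $\theta$ has a good one (Lemma 1). By (3.1), this leads to $-\langle\log Z_t\rangle=d\log t+\text{const}+o(1)$ (Lemma 2). To take increments in this formula, we need to know that the learning curve has no sudden drops. By (3.2), a drop requires a survivor to fail on two fresh examples, which has probability of order $t^{-2}$ (Lemma 3).

## 4. PROOF OF THE THEOREM

The letters $c$ and $C$ denote positive constants that depend only on $d$ and the bounds in (A), and may change from line to line.

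**LEMMA 1.** *For all $t\ge1$ and $\theta>0$,*

$$\operatorname{Prob}\{\text{some survivor has error}\ge m/t\}\le C\theta e^{-m/2}\qquad(m\ge0), \tag{4.1}$$

$$\operatorname{Prob}\{\text{no survivor has error}<m/t\}\le C(1+1/m)\,\theta^{-1/d}\qquad(m>0). \tag{4.2}$$

*Proof.* A machine with error $\varepsilon\ge m/t$ survives with probability $(1-\varepsilon)^t\le e^{-m/2}e^{-t\varepsilon/2}$. By (A),

$$\int e^{-t\varepsilon/2}\,dQ\le C\int e^{-c_1t|\mathbf w|/2}\,d\mathbf w+e^{-c_1t/2}\le Ct^{-d}.$$

The expected number of such survivors is thus at most $C\theta e^{-m/2}$, which gives (4.1).

Let $\eta$ be the least error in the pool, with $\eta=1$ if the pool is empty. By (A), $Q\{\varepsilon\le r\}\ge cr^d$ for $0<r<1$, so

$$t\langle\eta\rangle\le t\int_0^1\exp(-c\theta t^dr^d)\,dr\le C\theta^{-1/d}.$$

The probability that the pool is empty or its best member fails to survive is at most $t\langle\eta\rangle$, by the union bound over the $t$ examples. The probability that $\eta\ge m/t$ is at most $t\langle\eta\rangle/m$. Adding the two gives (4.2). ∎

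We shall twice use the elementary integral

$$\int_0^\infty\min(a\theta,\theta^{-1/d})\,\frac{d\theta}\theta=(d+1)\,a^{1/(d+1)}\qquad(a>0). \tag{4.3}$$

**LEMMA 2.** *The sequence $\langle\log Y_t\rangle$ is bounded and convergent.*

*Proof.* By (4.1) with $m=0$ and (4.2) with $m=1$,

$$\bigl|\operatorname{Prob}\{T\le t\}-e^{-\theta}\bigr|\le C\min(\theta,\theta^{-1/d}).$$

So (3.1) is bounded in $t$. Under (B2), this completes the proof.

Under (B1), dominated convergence reduces the claim to the convergence of $\operatorname{Prob}\{T\le t\}$ for each fixed $\theta$. For $t\ge M$, ignoring the machines with $|\mathbf w|>M/t$ changes this probability by at most $C\theta e^{-c_1M/2}$, by (4.1). It therefore suffices to prove convergence after this truncation, for each fixed $M$. Put $\mathbf w=\mathbf u/t$. Since $k$ given machines all lie in $A_t$ with probability $s_k^t$, the truncated probability is

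$$\Bigl\langle\exp\Bigl(-\theta\int_{|\mathbf u|\le M}1\{\tfrac{\mathbf u}t\in A_t\}\,q(\tfrac{\mathbf u}t)\,d\mathbf u\Bigr)\Bigr\rangle
=\sum_{k\ge0}\frac{(-\theta)^k}{k!}\int_{|\mathbf u_i|\le M}s_k(\tfrac{\mathbf u_1}t,\ldots,\tfrac{\mathbf u_k}t)^t\prod_{i=1}^kq(\tfrac{\mathbf u_i}t)\,d\mathbf u_i .$$

Each integrand is bounded and converges pointwise by (B1). The $k$-th term is at most $(C\theta M^d)^k/k!$ in absolute value, uniformly in $t$. Hence the sum converges as $t\to\infty$. ∎

**LEMMA 3.** *For all $t\ge1$, $\ \langle e^*(t)\rangle-\langle e^*(t+1)\rangle\le C/t^2$.*

*Proof.* For $i=1,2$, let $K_i$ be the event that there are survivors and the single example $\mathbf x_{t+i}$ refutes them all. These two events are equally likely. Moreover, $K_1=\{T=t+1\}$ and $K_2\setminus K_1\subseteq\{T=t+2\}$.

Let $X/t$ be the least error of a survivor, with $X=0$ if there is none. On $K_1\cap K_2$ the best survivor fails on two examples, which are independent of each other and of its selection. Therefore

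$$\operatorname{Prob}\{T=t+1\}-\operatorname{Prob}\{T=t+2\}\le\operatorname{Prob}(K_1\cap K_2)\le\langle X^2\rangle/t^2 .$$

For $m>0$, the event $X\ge m$ implies both events of Lemma 1, so

$$\langle X^2\rangle=\int_0^\infty2m\operatorname{Prob}\{X\ge m\}\,dm\le C\int_0^\infty(1+m)\min(e^{-m/2}\theta,\theta^{-1/d})\,dm .$$

Integrating against $d\theta/\theta$ and using (3.2) and (4.3), we obtain

$$\langle e^*(t)\rangle-\langle e^*(t+1)\rangle\le\frac C{t^2}\int_0^\infty(1+m)\,e^{-m/(2d+2)}\,dm ,$$

and the last integral is finite. ∎

*Proof of the theorem.* Write $g_j=\langle e^*(j)\rangle$. Fix $0<\delta<1/2$ and let $h=\lfloor\delta t\rfloor$, with $t$ large. By Lemma 3, the sequence $g_j$ falls by at most $C\delta/t$ between any two indices in $[t-h,t+h]$. Hence

$$\frac th\sum_{j=t-h}^{t-1}g_j-C\delta\;\le\;t\,g_t\;\le\;\frac th\sum_{j=t}^{t+h-1}g_j+C\delta .$$

The sums telescope:

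$$\sum_{j=a}^{b-1}g_j=d\log\frac ba+\langle\log Y_a\rangle-\langle\log Y_b\rangle .$$

By Lemma 2, the lower and upper bounds therefore tend, as $t\to\infty$, to

$$-\frac d\delta\log(1-\delta)-C\delta\qquad\text{and}\qquad\frac d\delta\log(1+\delta)+C\delta .$$

Letting $\delta\to0$ gives $t\,g_t\to d$. ∎

## 5. CONCLUDING REMARKS

The coefficient $d$ has come entirely from Lemma 1, which examines one machine at a time. Under (B2), the functions $s_k$ never appear. Under (B1), they appear once, through the interchange of average and integral that also underlies Amari's moment formula, and their integrals are not evaluated. There is no moment problem to solve, and the convergence of the mean logarithm needs no separate integrability argument.

Lemma 3 also supplies a step that the original argument leaves open. A sequence that converges monotonically need not have increments $o(1/t)$, as $2^{-\lfloor\log_2t\rfloor}$ shows. Some property of the learning problem is thus needed even under (B2), and Lemma 3 derives one from (A) alone.

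The linear growth of the error cannot be required merely direction by direction. For $d=2$, take a regular machine with a positive prior, and redefine it to agree with the teacher on the region $w_1^2<w_2<2w_1^2$. Every ray from the origin avoids this region initially, so no directional derivative changes. Yet $Z_t$ is now bounded below, so $\sum_t\langle e^*(t)\rangle$ is finite and the law $d/t$ fails. On the other hand, the finitely many copies of the teacher produced by permuting hidden units do no harm. One folds the prior onto a fundamental domain of the symmetry, which leaves $Z_t$ unchanged, and imposes the conditions there.

Finally, the proof depends on the telescoping of the logarithm. For the ordinary generalization error $e(t)=1-Z_{t+1}/Z_t\le e^*(t)$ it gives, like the original, only the upper bound $\limsup t\langle e(t)\rangle\le d$.
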